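# Minimax Decisions from a Sublinear Number of Scenarios under a Uniform Tail Condition

Claude

*Autonomous unpublished manuscript*

A convex minimax problem that is known only through samples is usually solved by minimizing the largest sampled loss or the sample conditional value at risk (CVaR). Suppose that, at every decision, the loss falls within $u$ of its worst case with probability at least $\min\{1,Ku^\tau\}$. Then of the order of $n/(K\epsilon^\tau)$ samples are known to give an $\epsilon$-optimal decision in dimension $n$. We show that both methods can require this many samples, whatever confidence level is chosen, but that the problem itself does not. If the worst-case loss takes values in a known interval of length $R$, then for every fixed $\tau>0$ a randomized rule needs only $n^{(\tau+1)/(\tau+2)}/(K\epsilon^\tau)$ samples, up to a factor polylogarithmic in $nR/\epsilon$. We also prove that no rule can lower the exponent of $n$ below $\tau/(\tau+1)$. The results concern sample size: our rule does not run in polynomial time.

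*Key words*: CVaR approximation; minimax; robust optimization; scenario approach; sample complexity; convex geometry

## 1. Introduction

Suppose that a decision $x$ is to be chosen from a compact convex set $X\subset\mathbb R^n$, and that the loss $f(x,y)$ is convex in $x$ and depends on an uncertain parameter $y$. A decision maker concerned with extreme risk faces the problem

$$\mathrm{MnMx}:\qquad \min_{x\in X} f^*(x),\qquad f^*(x):=\sup_{y\in Y}f(x,y).$$

Often $Y$ is unknown, and all that is available is an independent sample $\xi^1,\dots,\xi^N$ of a random variable $\xi$ with support $Y$. The scenario approach of Calafiore and Campi (2005) minimizes $\max_j f(x,\xi^j)$. Anderson et al. (2014) study a family of alternatives, based on the formula of Rockafellar and Uryasev (2000):

$$\mathrm{MnCVSA}(\beta):\qquad \min_{x\in X}\ \min_{s\in\mathbb R}\ \Big\{s+\frac1{(1-\beta)N}\sum_{j=1}^N\big(f(x,\xi^j)-s\big)_+\Big\}.$$

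For $\beta\ge1-1/N$ this is the scenario approach. Their experiments suggest that a lower confidence level $\beta$ can give a better minimax decision, and they leave open whether this is so in general. Behind that question lies a more basic one: how many samples does a good minimax decision require, if the sample may be used in any way?

Some assumption is needed, since the worst scenarios might otherwise never be seen. Anderson et al. introduce *consistent tail behavior*, under which the loss comes within $u$ of its worst case with probability at least $Ku^\tau$. We use a version of this condition that is uniform in $x$. Scenario theory then gives an $\epsilon$-optimal decision from about $n/(K\epsilon^\tau)$ samples. The factor $1/(K\epsilon^\tau)$ is the waiting time for one nearly worst scenario at one decision. Our subject is the factor $n$.

Suppose that $f^*$ takes values in a known interval of length $R$. For fixed $\tau$, $R/\epsilon$ and failure probability, we prove the following worst-case statements as $n$ grows.

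1. MnCVSA($\beta$) needs the factor $n$ at every confidence level, even one chosen after seeing the data (Theorem 1).
2. Another rule needs only the factor $n^{1-1/(\tau+2)}$, up to logarithms (Theorem 2).
3. Every rule needs at least the factor $n^{1-1/(\tau+1)-o(1)}$ (Theorem 3).

Thus the scenario approach and its CVaR variants are suboptimal by a power of the dimension for every tail exponent. When $\tau=1$, for instance, the best exponent of $n$ lies between $1/2$ and $2/3$. We do not close the gap between the two exponents.

### 1.1. A simple example

Let $\delta>0$ be small, let $X=\{x\in[0,1]^n:\sum_i x_i\le\delta n\}$, and let $f(x,i)=1-x_i$ with $i$ uniform on $\{1,\dots,n\}$. At any fixed decision, at least half of the scenarios are within $2\delta$ of the worst case, so a few samples evaluate that decision well. Yet if $N\le\delta n$, we can set $x_i=1$ on the sampled indices and $x_i=0$ elsewhere. Every sampled loss is then zero, and so is every sample CVaR, although $f^*(x)=1$.

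This misleading point lies in a direction in which $X$ is very asymmetric. From the interior point $(\delta/2,\dots,\delta/2)$ we can move all the way to it, but only about a fraction $\delta$ of that distance the opposite way. We will show that, on sets with limited asymmetry, the effect of such points can be controlled with only polylogarithmic dependence on dimension. A general problem can then be reduced to such sets by random guessing, and the number of guesses is small enough to be checked with a sublinear number of further samples.

### 1.2. The constrained problem and earlier work

The companion of MnMx is the problem with robust feasibility

$$\mathrm{MnCnMx}:\qquad \min_{x\in X}h(x)\quad\text{s.t.}\quad f(x,y)\le0\ \text{ for all }y\in Y.$$

Campi and Garatti (2008) and Calafiore (2010) give sharp bounds on the probability that its scenario solution violates a new constraint; see Calafiore (2026) for recent developments. Kanamori and Takeda (2012) and Mohajerin Esfahani et al. (2015) convert such bounds into worst-case guarantees through the probability of nearly worst scenarios. This gives the sample size quoted above, which is, to our knowledge, the best previous bound under convexity and a tail condition alone.

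Further structure can reduce the dependence on $n$. Zhang et al. (2015) exploit the form in which $y$ enters the constraints, and Lauer (2023) uses margins and norm bounds. Wang and Jungers (2022) obtain logarithmic dependence on $n$ for the optimal value when $f$ is Lipschitz in $y$ and all small balls in $Y$ have substantial probability. We assume none of these.

In risk-neutral convex optimization, empirical minimization is known to need more samples than other methods (Shalev-Shwartz et al. 2010, Feldman 2016). The example behind Theorem 1 adapts their constructions. The better methods there rely on a Euclidean Lipschitz bound, which is not available here.

### 1.3. Plan of the paper

Section 2 states the assumptions and treats the CVaR approximation. Section 3 contains two results on random outer approximations of a nearly symmetric convex set. In Section 4 we use them to construct our rule, and extend it to MnCnMx. Section 5 gives the lower bound for all rules. All proofs are in the appendix.

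## 2. Mathematical foundations and the limits of CVaR approximation

The random variable $\xi$ takes values in $Y$, and $f(x,\cdot)$ is measurable. A *rule* is a possibly randomized map from $N$ independent copies of $\xi$ to a point of $X$. It may use $X$ and $f$, but not $Y$ or the distribution of $\xi$.

**Assumption 1.** The set $X\subset\mathbb R^n$ is nonempty, compact and convex, each $f(\cdot,y)$ is convex and continuous on $X$, and $0\le f^*\le R$ on $X$ for a known number $R$.

The function $f^*$ is then convex and lower semicontinuous. We write $\vartheta$ for its minimum and call $x$ *$\epsilon$-optimal* if $f^*(x)\le\vartheta+\epsilon$. Following Mohajerin Esfahani et al. (2015), we measure the tail by

$$p(u):=\inf_{x\in X}\mathrm{Prob}\big(f(x,\xi)>f^*(x)-u\big),\qquad u>0.$$

**Definition 1.** The problem has *uniform tail behavior* $(K,\tau)$ if $p(u)\ge\min\{1,Ku^\tau\}$ for all $u>0$.

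Anderson et al. (2014) allow the range of $u$ to depend on $x$. Our finite-sample bounds use a common range, although the upper bounds need it only for $u\le\epsilon$. Unlike them, we do not require $\xi$ to have a density, and the examples in Theorems 1 and 3 have finitely many scenarios.

**Theorem 1.** *Let $n\ge1$, and let $\tau,K,\epsilon>0$ satisfy $3K(4\epsilon)^\tau\le1$. There is a problem that satisfies Assumption 1 with $R=4\epsilon$, has uniform tail behavior $(K,\tau)$, and has the following property. If*

$$1\le N\le \frac{n}{80K(4\epsilon)^\tau},$$

*then with probability at least $0.9$, simultaneously for all $\beta\in[0,1)$, the optimal decision of MnCVSA($\beta$) is unique and is not $\epsilon$-optimal.*

So tuning the confidence level cannot improve the worst-case dependence on dimension, however useful it may be in particular problems.

## 3. Approximation of a nearly symmetric convex set

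Let $G\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Its support function is $\sigma_G(u)=\max_{x\in G}\langle u,x\rangle$. When $0\in\operatorname{int}G$, its gauge is $\|x\|_G=\min\{s\ge0:x\in sG\}$ and its polar is $G^\circ=\{u:\sigma_G(u)\le1\}$. We think of $G$ as the solution set of a semi-infinite system, and of the set $P$ below as the solution set of a sample of its inequalities.

**Definition 2.** A *$(\rho,\delta)$-relaxation* of $G$ is a random convex body $P$ such that $G\subset P\subset\rho G$ and $\mathbb E\|x\|_P\ge(1-\delta)\|x\|_G$ for every $x$.

This says that $P$ is accurate along each fixed ray. Our first result shows that, if $G$ is nearly symmetric, a modest number of relaxations are together accurate for each fixed linear objective.

**Proposition 1.** *Suppose that $0\in\operatorname{int}G$ and $-G\subset tG$, where $t\ge1$. For $\rho\ge2$ and $\kappa\in(0,1]$, put*

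$$m=\big\lceil\log_2(\rho t\sqrt d)\big\rceil,\qquad k=\lceil64m^2t/\kappa\rceil,\qquad \delta=\frac{\kappa}{16k}.\tag{1}$$

*If $Q$ is the intersection of $mk$ independent copies of a $(\rho,\delta)$-relaxation of $G$, then*

$$\mathbb E\,\sigma_Q(u)\le(1+\kappa)\,\sigma_G(u)\qquad\text{for all }u\in\mathbb R^d.\tag{2}$$

The dimension enters only through a logarithm. The proof builds a polynomial from two partly overlapping samples. Symmetry keeps this polynomial bounded, whereas overfitting would give it a large derivative. The use of Markov's inequality here follows the polynomial method of Nisan and Szegedy (1994). The truncation at logarithmic degree resembles Pisier's bound on the Rademacher projection (see Pisier 1989).

Inequality (2) does not make $Q$ close to $G$ in all directions at once, and it allows the volumes to differ by an exponential factor. The next result removes this factor by repetition.

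**Proposition 2.** *Let $G$ and $A$ be convex bodies with $0\in\operatorname{int}G$ and $\operatorname{vol}(A\cap G)>0$. Let $Q_1,\dots,Q_I\supset G$ be independent random convex bodies satisfying (2) with $\kappa=1/(18I)$. Put*

$$s_i=1+\frac{i}{8I},\qquad A'=A\cap s_1Q_1\cap\dots\cap s_IQ_I.$$

*Then $A'\supset A\cap G$, and a point drawn uniformly from $A'$ lies outside $\frac98G$ with probability at most*

$$2^{-I}\log\frac{\operatorname{vol}A}{\operatorname{vol}(A\cap G)}.$$

The probability is over both the sets $Q_i$ and the point. The set $A$ need not be symmetric or contain the origin.

## 4. Optimization with a sublinear number of scenarios

We now state the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $0<\epsilon\le R$ and $0<\eta\le1/2$, and put $\Lambda=\log(4nR/(\epsilon\eta))$.*

*(i) For each $T\in[1,n]$ there is a rule that returns an $\epsilon$-optimal decision with probability at least $1-\eta$ whenever*

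$$N\ge C\Lambda^5\left(\frac{T}{p(\epsilon/T)}+\frac{n}{T\,p(\epsilon/2)}\right).\tag{3}$$

*(ii) If the problem has uniform tail behavior $(K,\tau)$ and $K\epsilon^\tau\le1$, the rule with $T=n^{1/(\tau+2)}$ achieves this whenever*

$$N\ge C(1+2^\tau)\,\Lambda^5\,\frac{n^{(\tau+1)/(\tau+2)}}{K\epsilon^\tau}.$$

The two terms in (3) correspond to two uses of the sample. Rare scenarios, within $\epsilon/T$ of the worst case, are used to produce a list of roughly $e^{n/T}$ candidates, ignoring logarithms in the exponent. More common scenarios, within $\epsilon/2$ of the worst case, are used to choose among them.

To describe the rule, we may assume that $X$ is not a single point, and we work in its affine hull. Let $d=\dim X+1$. Given a parameter $t\ge8$, which will be $T$ divided by a logarithmic factor, put

$$a=\frac2t,\quad \rho=\frac{8R}\epsilon,\quad J=\Big\lceil\log_2\frac{2R}\epsilon\Big\rceil,\quad I=\Big\lceil\log_2\frac{4Jd\log(32R/\epsilon)}{\eta}\Big\rceil,\quad \kappa=\frac1{18I},$$

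and define $m,k,\delta$ by (1). Divide half of the sample into $JImk$ batches of equal size, and assign $Imk$ batches to each of $J$ phases.

For $x\in X$ and $r>0$, define

$$z(w)=\frac{x-aw}{1-a},\qquad o=(x,2r),$$

$$O=\{(w,v): w\in X,\ z(w)\in X,\ 0\le v\le4r\},\qquad A=\{(w,v)\in O:v\le r/4\}.$$

For a convex function $\phi$ on $X$, let

$$G(\phi)=\{(w,v)\in O:\ \phi(w)\le v,\ \phi(z(w))\le2r\}-o.$$

The point $z(w)$ is a contracted reflection of $w$ through $x$. The constraint on it is what makes $G(\phi)$ nearly symmetric.

A *run* starts by drawing $\tilde\vartheta$ uniformly from the multiples of $\epsilon/16$ in $[0,R]$, and $x_0$ uniformly from $X$. In phase $j=0,\dots,J-1$ it sets $x=x_j$ and $r=r_j:=2^{-j}R$, and proceeds as follows.

1. For each batch of the phase, form $G(F)$, where $F(\cdot)=\max_{\xi\in\text{batch}}f(\cdot,\xi)-\tilde\vartheta$. Intersect these sets in groups of $mk$ to obtain $Q_1,\dots,Q_I$.
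2. Draw $(w,v)$ uniformly from $A'=A\cap\bigcap_i(o+s_iQ_i)$ and put $x_{j+1}=(x+8w)/9$. If $A'$ has zero volume, put $x_{j+1}=x$.

The rule performs

$$M=\Big\lceil\frac2\alpha\log\frac4\eta\Big\rceil,\qquad \alpha:=\frac{\epsilon}{17R}(1-2a)^{d(J+1)},\tag{4}$$

runs, all with the same batches and with independent internal randomness. Among their final points $x_J$, it returns one whose largest loss on the second half of the sample is smallest.

For the analysis, fix a minimizer $x^*$ of $f^*$. Let $\vartheta_0$ be the largest multiple of $\epsilon/16$ not exceeding $\vartheta$, and put $g=f^*-\vartheta_0$. Call $x$ *$r$-good* if $x\in\operatorname{int}X$ and

$$x=ax^*+(1-a)\bar x\quad\text{for some }\bar x\in X\text{ with }g(\bar x)\le r.$$

**Lemma 1.** *Let Assumption 1 hold. Suppose that $\tilde\vartheta=\vartheta_0$, that $\epsilon/2<r\le R$, that $x$ is a fixed $r$-good point, and that each batch has at least $\log(2/\delta)/p(\delta\epsilon/4)$ samples. Put $G=G(g)$. Then:*

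*(i) $G$ is a convex body with $0\in\operatorname{int}G$ and $-G\subset tG$;*

*(ii) $G(F)$ is a $(\rho,\delta)$-relaxation of $G$;*

*(iii) $A\cap(o+G)$ contains $(x^*,r/4)$ and has volume at least $(\epsilon/(32R))^d\operatorname{vol}A$.*

A good point needs only the small weight $a$ on the unknown minimizer. A uniform random point has this much weight with probability about $e^{-an}$, which explains the length of the list.

### 4.1. Application to optimization with robust feasibility

**Corollary 1.** *Let $X$ and $f$ be as in Assumption 1, but with $|f^*|\le R$. Let $h$ be convex and continuous with $\max_Xh-\min_Xh\le R$, and suppose that MnCnMx is feasible with optimal value $\hat\vartheta$. Let $\epsilon,\eta,T$ be as in Theorem 2. If (3) holds with a larger absolute constant, there is a rule whose output satisfies $h(\hat x)\le\hat\vartheta+\epsilon$ and $f^*(\hat x)\le2\epsilon$ with probability at least $1-\eta$.*

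The conclusion bounds the violation of every constraint, including those that were not sampled.

## 5. A lower bound for all decision rules

**Theorem 3.** *For all $\tau,\nu>0$ there is an $n_0$ such that the following holds for $n\ge n_0$ and all $K,\epsilon>0$ with $3K(4\epsilon)^\tau\le1$. There are a polytope $X\subset\mathbb R^n$, a loss $f$ that is convex and piecewise linear in $x$, and finitely many distributions of $\xi$, each giving a problem that satisfies Assumption 1 with $R=4\epsilon$ and has uniform tail behavior $(K,\tau)$. For every rule using*

$$N\le\frac{n^{\tau/(\tau+1)-\nu}}{K\epsilon^\tau}$$

*samples, the output is $\epsilon$-optimal with probability at most $1/4$ under one of these distributions.*

The difficulty is that the tail condition must hold at every decision, including mixtures of the candidate solutions. A scenario must reveal little about the solution, and yet be nearly worst at each given point with good probability. We achieve this with the following construction over the prime field $\mathbb F_q$.

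**Lemma 2.** *Fix integers $m\ge3$ and $c\ge1$. There is a constant $C_0=C_0(m,c)$ such that, for every sufficiently large prime $q$, there exist a finite-dimensional $\mathbb F_q$-space $\Theta\neq\{0\}$, linear maps $\varphi_j:\Theta\to\mathbb F_q^{(m+1)c}$ indexed by $j\in\mathcal J$, and a random triple $(Z,\mathbf j,\mathbf b)$ with the following properties. Here $Z$ is a subspace of $\Theta$, $\mathbf j\in\mathcal J$ and $\mathbf b\in\mathbb F_q^{(m+1)c}$.*

*(a) $|\mathcal J|\le m^4q^{m^4+3m^3+2c}$ and $\bigcap_j\ker\varphi_j=\{0\}$.*

*(b) Always $\operatorname{codim}Z\le C_0\,q^{-m^4}\dim\Theta$.*

*(c) $\mathrm{Prob}(\varphi_{\mathbf j}(\Delta)=\mathbf b\mid Z)\ge q^{-2c}/C_0$ for every nonzero $\Delta\in Z$.*

*(d) $\mathrm{Prob}(\mathbf b=b\mid\mathbf j)\le q^{-mc}$ for every $b$.*

In words, knowledge of $Z$ lets us guess a value $\varphi_j(\Delta)$ with a reasonable chance of success for every nonzero $\Delta\in Z$, although without $Z$ the guess is much less predictable. The space $\Theta$ consists of polynomials. The proof uses their orders of vanishing along hyperplanes, in the spirit of the method of multiplicities (Dvir et al. 2013).

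## 6. Conclusion

Under convexity, a known range and uniform tail behavior, the number of samples needed for a minimax decision grows sublinearly with the dimension. In the worst case, no choice of confidence level in the sample CVaR problem achieves this. The gain comes from using scenarios at two different distances from the worst case, and from restricting each step to a nearly symmetric set.

Two questions remain. The first is the exact exponent, which we have placed between $\tau/(\tau+1)$ and $(\tau+1)/(\tau+2)$. The second is whether a sublinear sample size can be achieved in polynomial time, since our rule examines a list of subexponential but superpolynomial length.

## 7. Appendix

We use the following classical facts.

- **John's theorem** (Pisier 1989). An origin-symmetric convex body in $\mathbb R^d$ has a linear image lying between the centered Euclidean balls of radii $d^{-1/2}$ and $1$.
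- **Markov's polynomial inequality** (Borwein and Erdélyi 1995). A real polynomial $\pi$ of degree at most $m$ satisfies $|\pi'(0)|\le4m^2\max_{[0,1/2]}|\pi|$.
- **The orthogonal decomposition** (O'Donnell 2014, Chapter 8). A square-integrable function $\psi$ of $k$ independent variables is a sum $\sum_U\psi^U$ over $U\subset\{1,\dots,k\}$. Components with different indices, even of different functions, are orthogonal. The conditional expectation given the variables in $S$ is $\sum_{U\subset S}\psi^U$.
- **The Brunn–Minkowski and Minkowski inequalities** (Schneider 2014, Chapter 7). Volume is log-concave under Minkowski combinations. For convex bodies $D,D'\subset\mathbb R^d$,
$$\int_{\partial D}\sigma_{D'}(\mathbf n)\ \ge\ d\,(\operatorname{vol}D)^{1-1/d}(\operatorname{vol}D')^{1/d},$$
with equality when $D'=D$. The integral is with respect to surface measure, and $\mathbf n$ is the almost everywhere unique outer unit normal.
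- **The Schwartz–Zippel lemma** (Schwartz 1980). A nonzero polynomial of degree at most $\ell$ over $\mathbb F_q$ vanishes at a uniform random point with probability at most $\ell/q$.

**Proof of Theorem 1.** Put $p_1=2K(4\epsilon)^\tau$ and $N_0=\max\{1,n/(40p_1)\}$. Choose $\zeta\in(0,1/2]$ so small that $p_2:=K(\epsilon\zeta)^\tau\le1/(20N_0)$.

Let $X=[0,1]^n$, and let $\mathcal V$ be the set of its vertices with at most $n/2$ ones. For $v\in\mathcal V$ put $B_v(x)=(1-2\|x-v\|_1)_+$. Each $B_v$ is convex, because $\|x-v\|_1$ is affine on $X$. At any point at most one of these functions is positive. Define

$$f(x,0)=\frac{\epsilon\zeta}{2nN_0}\sum_{l=1}^nx_l,$$

$$f(x,i)=f(x,0)+\epsilon\zeta(1-x_i)+3\epsilon\sum_{v\in\mathcal V:\,v_i=0}B_v(x),\qquad 1\le i\le n,$$

and $f(x,*)=\max_if(x,i)$. Give each scenario $i\ge1$ probability $p_1/n$, give $*$ probability $p_2$, and give $0$ the remainder. Then $f^*=f(\cdot,*)$, and all losses lie in $[0,4\epsilon]$.

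At every $x$, at least half of the indices $i$ satisfy $f(x,i)\ge f^*(x)-\epsilon\zeta$. Hence $p(u)\ge p_2$ for $u\le\epsilon\zeta$, $p(u)\ge p_1/2$ for $\epsilon\zeta<u\le4\epsilon$, and $p(u)=1$ for $u>4\epsilon$. This is uniform tail behavior $(K,\tau)$.

Let $N\le n/(40p_1)$. With probability at least $0.9$, scenario $*$ is not drawn and the set $S$ of sampled indices $i\ge1$ has at most $n/2$ elements. Let $v\in\mathcal V$ be the indicator of $S$. The sample CVaR lies between the sample mean and the sample maximum. It is therefore at least

$$f(x,0)+\frac{\epsilon\zeta}N\sum_{i\in S}(1-x_i),$$

with equality at $v$, where all sampled losses equal $f(v,0)$. This affine function has $v$ as its unique minimizer on $X$. So $v$ is the unique optimal decision for every $\beta$. Finally, $f^*(v)\ge3\epsilon$, whereas $f^*<\epsilon$ at the center of the cube. ∎

**Proof of Proposition 1.** The statement is invariant under linear changes of coordinates. We apply John's theorem to $G\cap(-G)$ and use $G\subset t(G\cap(-G))$. We may thus assume that

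$$|x|\le\rho t\quad(x\in\rho G),\qquad |u|\le\sqrt d\quad(u\in G^\circ).\tag{5}$$

Let $P$ denote the relaxation, and put $\mu=1-2\delta$.

*Step 1.* We construct a measurable map $\Phi$ such that, for $u\in G^\circ$,

$$\Phi(u,P)\in P^\circ\subset G^\circ,\qquad \mathbb E\,\Phi(u,P)=\mu u.\tag{6}$$

This is a selection in the sense of Aumann (1965), and we give it explicitly. Let

$$\psi_P(v)=\max_{w\in P^\circ}\big(\langle w,v\rangle-|w|^2/2\big).$$

This function is convex and differentiable, and its gradient is the point of $P^\circ$ nearest to $v$. By (5), $\psi_P(v)\ge\|v\|_P-d/2$. Hence

$$\mathbb E\,\psi_P(v)-\mu\langle u,v\rangle\ge\delta\|v\|_G-d/2,$$

so the left side attains its minimum over $v$. Let $v(u)$ be the minimizer of least norm. It is a Borel function of $u$, being the pointwise limit of the continuous minimizers obtained by adding $|v|^2/l$ and letting $l\to\infty$. The first order condition shows that $\Phi(u,P)=\nabla\psi_P(v(u))$ satisfies (6).

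*Step 2.* Let $Q^{(j)}$ be the intersection of $\rho G$ with $jk$ independent copies of $P$, and put

$$\omega_j=\sup_{u\in G^\circ}\mathbb E\,\sigma_{Q^{(j)}}(u)\in[1,\rho].$$

Fix $j$ and $u\in G^\circ$. Write $Q^{(j+1)}=Q^{(j)}\cap P_1\cap\dots\cap P_k$, and let $x$ be the maximizer of $\langle u,\cdot\rangle$ on this set that has least norm.

For $S\subset\{1,\dots,k\}$, let $P_i'=P_i$ if $i\in S$, and let $P_i'$ be a new independent copy otherwise. Define

$$u_0=u,\qquad u_i=\Phi(u_{i-1},P_i'),\qquad \chi_S=\mathbb E\langle u_k,x\rangle.$$

We claim that

$$\chi_\emptyset=\mu^k\,\mathbb E\,\sigma_{Q^{(j+1)}}(u),\qquad \chi_{\{i\}}\le1,\qquad |\chi_S|\le t\omega_j.\tag{7}$$

If $S=\emptyset$, then $u_k$ is independent of $x$ and has mean $\mu^ku$, which gives the first relation. If $S=\{i\}$, averaging over $P'_{i+1},\dots,P'_k$ gives $\chi_S=\mu^{k-i}\mathbb E\langle u_i,x\rangle$. Here $\langle u_i,x\rangle\le1$, because $u_i\in P_i^\circ$ and $x\in P_i$. For the third relation, both $u_k$ and $-u_k/t$ belong to $G^\circ$, since $-G\subset tG$. They are independent of $Q^{(j)}$, which contains $x$. So $-t\omega_j\le\chi_S\le\omega_j$.

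*Step 3.* Let $\chi(s)$ be the mean of $\chi_S$ when each index belongs to $S$ independently with probability $s$. Apply the orthogonal decomposition to $u_k$, regarded as a function of its $k$ arguments, and to $\mathbb E[x\mid P_1,\dots,P_k]$. Call the components $u^U$ and $x^U$. Evaluating both at $P_1,\dots,P_k$, we have $\chi_S=\sum_{U\subset S}\mathbb E\langle u^U,x^U\rangle$, and so

$$\chi(s)=\sum_Us^{|U|}\,\mathbb E\langle u^U,x^U\rangle.$$

By the Cauchy–Schwarz inequality and (5),

$$\sum_U\big|\mathbb E\langle u^U,x^U\rangle\big|\le\rho t\sqrt d\le2^m.$$

Deleting the terms of degree above $m$ therefore changes $\chi$ by at most $1$ on $[0,1/2]$. By (7), the truncated polynomial is bounded there by $2t\omega_j$. Markov's polynomial inequality gives $|\chi'(0)|\le8m^2t\omega_j$. On the other hand,

$$-\chi'(0)=\sum_{i=1}^k(\chi_\emptyset-\chi_{\{i\}})\ge k(\chi_\emptyset-1).$$

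Thus $\chi_\emptyset\le1+\kappa\omega_j/8$.

*Step 4.* Since $\mu^k\ge1-\kappa/8$, taking the supremum over $u$ gives

$$\omega_{j+1}\le\frac{1+\kappa\omega_j/8}{1-\kappa/8}.$$

The affine map on the right has slope at most $\kappa/7$ and fixed point $1/(1-\kappa/4)\le1+\kappa/3$. As $\omega_0=\rho\le2^m$, we obtain $\omega_m\le1+\kappa/3+\kappa(2/7)^m\le1+\kappa$. Homogeneity gives (2). ∎

**Proof of Proposition 2.** Put $s_0=1$, $A_0=A$ and $A_i=A_{i-1}\cap s_iQ_i$. Each $A_i$ contains $A\cap G$. Define

$$E_i=\log\frac{\operatorname{vol}A_i}{\operatorname{vol}(A_i\cap s_iG)}.$$

We show that $\mathbb E[E_i\mid A_{i-1}]\le E_{i-1}/2$. Condition on $B=A_{i-1}$, and write $s=s_i$ and $D=B\cap sG=A_i\cap sG$. Minkowski's inequality gives

$$E_i\operatorname{vol}D\le d\,(e^{E_i/d}-1)\operatorname{vol}D\le\int_{\partial D}\big(\sigma_{A_i}(\mathbf n)-\sigma_D(\mathbf n)\big).$$

At almost every point of $\partial D\cap\partial B$, the normal $\mathbf n$ is also normal to $B$. The integrand vanishes there, since $D\subset A_i\subset B$. The rest of $\partial D$ is $\Gamma=\partial(sG)\cap\operatorname{int}B$. At $x\in\Gamma$ we have $\sigma_D(\mathbf n)=s\,\sigma_G(\mathbf n)=\langle\mathbf n,x\rangle$ and $\sigma_{A_i}(\mathbf n)\le s\,\sigma_{Q_i}(\mathbf n)$. Since $Q_i$ is independent of $B$, (2) yields

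$$\mathbb E[E_i\mid B]\ \operatorname{vol}D\le\kappa\int_\Gamma\langle\mathbf n,x\rangle.\tag{8}$$

Let $V(s')=\operatorname{vol}(B\cap s'G)$. For small $\lambda>0$ put $\Gamma_\lambda=\{x\in\Gamma:(1-\lambda)x\in B\}$. The segments from $(1-\lambda)x$ to $x$, for $x\in\Gamma_\lambda$, lie in $B$. Integration in polar coordinates gives

$$V(s)-V((1-\lambda)s)\ge\frac{1-(1-\lambda)^d}{d}\int_{\Gamma_\lambda}\langle\mathbf n,x\rangle.$$

As $\lambda\downarrow0$ the sets $\Gamma_\lambda$ increase to $\Gamma$. So $\int_\Gamma\langle\mathbf n,x\rangle\le sV'_-(s)$, where $V'_-$ is the left derivative.

By the Brunn–Minkowski inequality, $\log V$ is concave on $[1,\infty)$. Since $V(s)\le\operatorname{vol}B$,

$$\frac{V'_-(s)}{V(s)}\le8I\log\frac{V(s_i)}{V(s_{i-1})}\le8I\,E_{i-1}.$$

Combining this with (8), $V(s)=\operatorname{vol}D$ and $s\le9/8$, we find $\mathbb E[E_i\mid B]\le9I\kappa E_{i-1}=E_{i-1}/2$. The probability in the statement is $\mathbb E(1-e^{-E_I})\le\mathbb E\,E_I\le2^{-I}E_0$. ∎

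**Proof of Lemma 1.** We have $0\le g\le R$, $g(x^*)\le\epsilon/16\le r/8$ and $g(x)\le r$. The map $z$ is affine, with $z(x)=x$ and $z(x^*)=\bar x$.

*Part (i).* The set $G$ is convex and compact. It contains a neighborhood of $0$, because $g$ is continuous at the interior point $x$ and $g(x)<2r$. Let $(w,v)\in o+G$ and put $(w',v')=o-((w,v)-o)/t$. Then $7r/4\le v'\le9r/4$, and

$$w'=x+\frac{1-a}2\,(z(w)-x),\qquad z(w')=x+\frac{a}{(1-a)t}\,(w-x).$$

Both points lie in $X$. Since $g(z(w))\le2r$ and $g(w)\le4r$, convexity gives $g(w')\le3r/2$ and $g(z(w'))\le2r$. Hence $(w',v')\in o+G$.

*Part (ii).* Since $F\le g$, we have $G\subset G(F)\subset O-o$. Let $(w,v)\in O$ and put $(w',v')=o+((w,v)-o)/\rho\in O$. As $\rho\ge4R/r\ge4$, both $g(w')$ and $g(z(w'))$ are at most $r+R/\rho\le5r/4$, while $v'\ge3r/2$. Thus $O-o\subset\rho G$.

Now fix $e\in\partial G$ and put $(w,v)=o+(1+\delta/2)e$. We show that $(w,v)\notin o+G(F)$ with probability at least $1-\delta/2$. This gives $\mathbb E\|e\|_{G(F)}\ge(1-\delta/2)/(1+\delta/2)\ge1-\delta$, as required.

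We may assume that $(w,v)\in O$. The function

$$\Psi(w,v)=\max\{g(w)-v,\ g(z(w))-2r\}$$

is convex on $O$. It is at most $-r$ at $o$, and positive at $o+\lambda e$ for $1<\lambda\le1+\delta/2$. Letting $\lambda\downarrow1$, convexity gives $\Psi(w,v)\ge\delta r/2\ge\delta\epsilon/4$. Consider whichever of the fixed points $w$ and $z(w)$ attains this maximum. By the assumption on the batch size, $F>g-\delta\epsilon/4$ at that point with probability at least $1-\delta/2$. In that case $(w,v)\notin o+G(F)$.

*Part (iii).* The point $(x^*,r/4)$ lies in $A\cap(o+G)$, since $g(x^*)\le r/8$ and $g(\bar x)\le r$. Put $\lambda=\epsilon/(32R)\le r/(16R)$. Every point $(w,v)$ of $(1-\lambda)(x^*,r/4)+\lambda A$ lies in $A$ and satisfies

$$g(w)\le r/8+\lambda R\le3r/16\le(1-\lambda)r/4\le v,\qquad g(z(w))\le r+\lambda R\le2r.$$

So this set, which has volume $\lambda^d\operatorname{vol}A$, lies in $A\cap(o+G)$. ∎

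**Proof of Theorem 2.** Part (ii) follows by substitution in (3). We prove part (i) in four steps. In the first three we assume that $t\ge8$ and that the batches are as large as Lemma 1 requires.

*Step 1.* We introduce a *guided run*, which is used only in the analysis. It takes $\tilde\vartheta=\vartheta_0$ and $x_0=ax^*+(1-a)\bar x$, with $\bar x$ uniform on $X$. Thus $x_0$ is almost surely $r_0$-good. In phase $j$ it stops and fails unless $x_j$ is $r_j$-good. If $x_j$ is $r_j$-good, then by Lemma 1(iii) the set $A'$ is a convex body containing $(x^*,r/4)$. The guided run draws $(w',v')$ uniformly from $A'$ and uses

$$(w,v)=2a\,(x^*,r/4)+(1-2a)(w',v').$$

It succeeds if it reaches an $r_J$-good point $x_J$. Since $r_J\le\epsilon/2$, such a point is $(\epsilon/2)$-optimal.

The batches of phase $j$ are independent of $x_j$. So Lemma 1 and Propositions 1 and 2 apply conditionally on $x_j$, after translation by $o$. They show that $(w',v')\in o+\frac98G$ except with probability at most

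$$2^{-I}d\log(32R/\epsilon)\le\eta/(4J).$$

When this inclusion holds, the point $w''=(x+8w')/9$ satisfies $g(w'')\le(2r+8v')/9\le4r/9$. Moreover,

$$x_{j+1}=ax^*+(1-2a)\,w''+a\,\frac{2x+7x^*}9,\qquad g\Big(\frac{2x+7x^*}9\Big)\le\frac{23r}{72}.$$

Also $x_{j+1}\in\operatorname{int}X$, because it gives positive weight to the interior point $x$. Hence $x_{j+1}$ is $(r/2)$-good. The guided run therefore fails with probability at most $\eta/4$.

*Step 2.* It follows that, with probability at least $1-\eta/2$ over the batches, the conditional success probability of the guided run is at least $1/2$. Fix such batches.

Each random choice of the guided run is the corresponding choice of an ordinary run, conditioned on an event. This event has probability at least $\epsilon/(17R)$ for $\tilde\vartheta$, exactly $(1-a)^{d-1}$ for $x_0$, and exactly $(1-2a)^d$ in each phase. So an ordinary run ends at an $(\epsilon/2)$-optimal point with conditional probability at least $\alpha/2$. By (4), at least one of the $M$ runs does so, except with probability at most $\eta/4$.

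*Step 3.* Suppose that the second half of the sample has at least $\log(4M/\eta)/p(\epsilon/2)$ elements. It is independent of the candidates. So, except with probability at most $\eta/4$, its largest loss at each candidate $x$ lies in $(f^*(x)-\epsilon/2,\,f^*(x)]$. The selected candidate is then $\epsilon$-optimal. The total failure probability is at most $\eta$.

*Step 4.* It remains to count samples. For $8\le t\le n$, the numbers $J$, $I$ and $m$ are $O(\Lambda)$, and $k=O(t\Lambda^3)$. Hence $4/\delta\le C_1t\Lambda^4$ for an absolute constant $C_1\ge1$. Put $t=T/(C_1\Lambda^4)$.

If $t\ge8$, then $\delta\epsilon/4\ge\epsilon/T$. There are $JImk=O(T\Lambda^2)$ batches, and each needs $O(\Lambda)/p(\epsilon/T)$ samples. Since $-\log(1-2a)\le4a$, we also have

$$\log(4M/\eta)=O(\Lambda+n\Lambda/t)=O(\Lambda^5n/T).$$

Thus (3) provides enough samples for both halves.

If $t<8$, we instead take the candidates to be independent uniform points of $X$. By convexity, the image of $X$ under the homothety with center $x^*$ and ratio $\epsilon/(2R)$ consists of $(\epsilon/2)$-optimal points. So a list of length $M=\lceil(2R/\epsilon)^n\log(4/\eta)\rceil$ contains such a point except with probability at most $\eta/4$. Step 3 then applies with $\log(4M/\eta)=O(n\Lambda)$. This is $O(\Lambda^5n/T)$, because $T<8C_1\Lambda^4$. ∎

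**Proof of Corollary 1.** For $l=0,\dots,\lceil R/\epsilon\rceil$ let $X_l=\{x\in X:h(x)\le\min_Xh+l\epsilon\}$. Put $\eta'=\eta/(2\lceil R/\epsilon\rceil+2)$. Using one sample for all $l$, apply Theorem 2 to $f+R$ on $X_l$, with range $2R$ and failure probability $\eta'$. Call the output $\hat x_l$.

Draw $\lceil\log(1/\eta')/p(\epsilon)\rceil$ further samples, and accept $\hat x_l$ if its largest loss $f$ on them is at most $\epsilon$. Return the accepted point with the smallest index, or any point if none is accepted.

With probability at least $1-\eta$, every $\hat x_l$ is $\epsilon$-optimal on $X_l$ and every accepted point has $f^*\le2\epsilon$. Let $l$ be the smallest index with $\min_Xh+l\epsilon\ge\hat\vartheta$. Then $X_l$ contains a feasible point, so $f^*(\hat x_l)\le\epsilon$ and $\hat x_l$ is accepted. The returned point therefore has $h\le\hat\vartheta+\epsilon$. Replacing $R$ by $2R$ and $\eta$ by $\eta'$ changes $\Lambda$ by at most a constant factor. ∎

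**Proof of Lemma 2.** *Step 1: the space and the subspace.* We use $m^2$ groups of variables, each with $m$ variables of type $y$ and $m^2$ variables of type $z$. Number the $z$-variables $z_1,\dots,z_{m^4}$, and write $y^{(i)}$ for the vector of $y$-variables in the group of $z_i$. Let $\Theta$ be the space of polynomials in all $m^4+m^3$ variables of total degree at most $\ell=\lfloor q/(2c)\rfloor$.

For $1\le i\le m^4$ and $1\le l\le c$, let $L_{i,l}$ be independent uniformly random affine functions of $y^{(i)}$. Let $Z$ consist of the polynomials in $\Theta$ that vanish on

$$W=\big\{(y,z):\ z_i\in\{L_{i,1}(y^{(i)}),\dots,L_{i,c}(y^{(i)})\}\text{ for all }i\big\}.$$

Then $\operatorname{codim}Z\le|W|\le c^{m^4}q^{m^3}$, while $\dim\Theta\ge\ell^{m^4+m^3}/(m^4+m^3)!$. This proves (b) for a suitable $C_0$.

*Step 2: the maps.* An index $j$ specifies:

- a number $i\le m^4$;
- values for all variables outside the group of $z_i$, and a point $y^0\in\mathbb F_q^m$;
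- an affine function of $y^{(i)}$ for each of the other $m^2-1$ $z$-variables in that group;
- pairs $(t_l,\zeta_l)\in\{1,\dots,\ell\}\times\mathbb F_q$, for $l=1,\dots,c$.

Substituting the outside values and the affine functions into $\Delta\in\Theta$ leaves a polynomial $\Delta_j(y^{(i)},z_i)$ in $m+1$ variables. Define

$$\varphi_j(\Delta)=\Big(\nabla\,\partial_{z_i}^{\,t_l-1}\Delta_j\,(y^0,\zeta_l)\Big)_{l=1}^c,$$

where the derivatives are formal and $\nabla$ is the gradient in these $m+1$ variables. We also include all point evaluations, padded with zeros. Since $\ell<q$, the kernels then have trivial intersection. The number of maps is at most

$$q^{m^4+m^3}\big(1+m^4q^{(m+1)(m^2-1)+2c}\big),$$

which proves (a).

*Step 3: the guess.* Choose the following uniformly and independently: a number $i$, a vector $e\in\{1,\dots,c\}^{m^4}$, a point $(\bar y,\bar z)$, and numbers $t_l\in\{1,\dots,\ell\}$ and $\gamma_l\in\mathbb F_q\setminus\{0\}$ for $l\le c$.

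These choices define $\mathbf j$ as follows. Each $z_{i'}$ with $i'<i$ is replaced by the constant $\bar z_{i'}$, and each $z_{i'}$ with $i'>i$ by $L_{i',e_{i'}}$. The $y$-variables outside the group of $z_i$ take their values from $\bar y$. We set $y^0=\bar y^{(i)}$ and $\zeta_l=L_{i,l}(y^0)$. With $\lambda_l\in\mathbb F_q^m$ the linear part of $L_{i,l}$, put

$$\mathbf b=\big(\gamma_l\,(-\lambda_l,1)\big)_{l=1}^c.$$

The index $\mathbf j$ depends on $L_{i,1},\dots,L_{i,c}$ only through their values at $y^0$. Given these values, their linear parts are independent and uniform. Since $\mathbf b$ determines the linear parts, (d) follows.

*Step 4: proof of (c).* Condition on all the functions $L_{i,l}$, and let $\Delta\in Z$ be nonzero. For $0\le i\le m^4$, let $\Delta^{i,e}$ be obtained from $\Delta$ by substituting $L_{i',e_{i'}}$ for $z_{i'}$ for all $i'>i$. Each $\Delta^{0,e}$ vanishes at every point and has degree less than $q$, so it is zero. Also $\Delta^{m^4,e}=\Delta\ne0$. Take the smallest $i$ for which some $\Delta^{i,e}$ is nonzero, fix such an $e$, and call this polynomial $H$.

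By minimality, $H$ becomes zero on substituting $z_i=L_{i,l}$, for each $l$. Let $t_l$ be the smallest integer for which

$$H_l:=\big(\partial_{z_i}^{\,t_l}H\big)\big|_{z_i=L_{i,l}}\ne0.$$

Taylor's formula in $z_i$ is valid because $\ell<q$, and it shows that $t_l$ exists with $1\le t_l\le\ell$. The polynomial $\partial_{z_i}^{\,t_l-1}H$ becomes zero on substituting $z_i=L_{i,l}$. By the chain rule, its gradient in $(y^{(i)},z_i)$ on this hyperplane equals $H_l\cdot(-\lambda_l,1)$.

Step 3 selects these $i$, $e$ and $t_1,\dots,t_c$ with probability at least $m^{-4}c^{-m^4}q^{-c}$. The polynomial $\Delta_{\mathbf j}$ is then obtained from $H$ by fixing its other variables at their values in $(\bar y,\bar z)$. The product $H_1\cdots H_c$ is nonzero and has degree at most $c\ell\le q/2$, so it is nonzero at $(\bar y,\bar z)$ with probability at least $1/2$. Given this, $\gamma_l=H_l(\bar y,\bar z)$ for all $l$ with probability at least $q^{-c}$. When all these events occur, $\varphi_{\mathbf j}(\Delta)=\mathbf b$.

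This gives the required bound conditionally on the $L_{i,l}$, for $C_0\ge2m^4c^{m^4}$. As these functions determine $Z$, (c) follows. ∎

**Proof of Theorem 3.** *Step 1: parameters.* For $m\ge3$ put

$$c=\Big\lceil\frac{m^4}{\tau(m-2)}\Big\rceil,\qquad D=m^4+3m^3+(m+3)c.$$

Then $(m^4-1)/D\to\tau/(\tau+1)$ as $m\to\infty$. Fix $m$ with $(m^4-1)/D>\tau/(\tau+1)-\nu$. For large $n$, Bertrand's postulate gives a prime $q$ between $\frac12(n/m^4)^{1/D}$ and $(n/m^4)^{1/D}$. For $n\ge n_0$ it therefore suffices to treat

$$N\le\frac{q^{m^4-1}}{K\epsilon^\tau}.\tag{9}$$

Apply Lemma 2, and put $\delta=C_0q^{-(m-2)c}\le C_0q^{-m^4/\tau}$. We may assume that $\delta<1/2$.

*Step 2: the losses.* For $\theta\in\Theta$, let $x_\theta$ be the vector with coordinates

$$x_\theta(j,b)=\mathbf 1\{\varphi_j(\theta)=b\},\qquad j\in\mathcal J,\ b\in\mathbb F_q^{(m+1)c}.$$

There are at most $m^4q^D\le n$ coordinates, and we pad with zeros. Let $X$ be the convex hull of these vectors. Every $x\in X$ is nonnegative and satisfies $\sum_bx(j,b)=1$ for each $j$.

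A scenario is a subset $S\subset\Theta$. Define

$$g_S(x)=\max\Big\{\sum_{\theta\in S}w_\theta:\ w\ge0,\ \sum_\theta w_\theta=1,\ \sum_\theta w_\theta x_\theta=x\Big\},\qquad f(x,S)=4\epsilon\,(1-g_S(x)).$$

As the value of a linear program with right-hand side $x$, the function $g_S$ is concave, continuous and piecewise linear on $X$. Its values lie in $[0,1]$.

Under the distribution indexed by $\theta$, the scenario is:

- $\{\theta\}$, with probability $p_2=K(8\delta\epsilon)^\tau$;
- $\theta+Z$, for a fresh copy of $Z$, with probability $p_1=2K(4\epsilon)^\tau$;
- $\Theta$ otherwise.

Note that $p_1+p_2\le1$. All these sets contain $\theta$, so $f^*=f(\cdot,\{\theta\})$ and $\vartheta=0$.

*Step 3: the tail condition.* Define the linear function

$$U_Z(x)=C_0q^{2c}\ \mathbb E\big[x(\mathbf j,\varphi_{\mathbf j}(\theta)+\mathbf b)\ \big|\ Z\big].$$

It is nonnegative on $X$. By Lemma 2(c), $U_Z(x_{\theta'})\ge1$ for every $\theta'\in\theta+Z$ other than $\theta$. So in any representation $x=\sum w_{\theta'}x_{\theta'}$, these elements have total weight at most $U_Z(x)$. Consequently

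$$g_{\theta+Z}(x)\le g_{\{\theta\}}(x)+U_Z(x).$$

By Lemma 2(d), $\mathbb E\,U_Z(x)\le C_0q^{2c}q^{-mc}=\delta$ for every $x\in X$. Hence $f(x,\theta+Z)\ge f^*(x)-8\delta\epsilon$ with probability at least $1/2$. It follows that $p(u)\ge p_2$ for $u\le8\delta\epsilon$, $p(u)\ge p_1/2$ for $8\delta\epsilon<u\le4\epsilon$, and $p(u)=1$ for $u>4\epsilon$. This is uniform tail behavior $(K,\tau)$.

*Step 4: the sample does not determine $\theta$.* If $x$ is $\epsilon$-optimal under $\theta$, then $g_{\{\theta\}}(x)\ge3/4$, and so $x(j,\varphi_j(\theta))\ge3/4$ for every $j$. By Lemma 2(a), a decision can therefore be $\epsilon$-optimal for at most one $\theta$.

Let $\theta$ be uniform on $\Theta$. By (9), the expected number of draws of the first type is at most $(8C_0)^\tau/q$, and that of the second type is at most $2\cdot4^\tau q^{m^4-1}$. So with probability $1-O(1/q)$ there are no draws of the first type and fewer than $q^{m^4}/C_0$ of the second. By Lemma 2(b), the subspaces drawn then have a nonzero intersection $Z_0$.

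The types and the subspaces are independent of $\theta$. Conditionally on them and on the sample, $\theta$ is uniform on a coset of $Z_0$, which has at least $q$ elements. Averaged over $\theta$, any rule thus succeeds with probability $O(1/q)$, with a constant depending only on $\tau$ and $m$. For $n_0$ large enough this is at most $1/4$, and so the same bound holds for some $\theta$. ∎
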